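\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\Klog}{\mathcal K_{\mathrm{log}}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\one}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Residual complexity of logged-oracle selection beyond the energy norm:
shared Riesz deflation and a cube-root law for large archives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ritz values rank an archive of neural approximations exactly in the energy
norm, but not in a target norm that is only equivalent to it. We ask how many
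residual evaluations are needed to select a checkpoint whose target error is
within a factor \(D\) of the best logged error. For symmetric coercive problems
with condition number \(\kappa\) relative to the target norm and archives of
\(N\) checkpoints, we prove that the deterministic worst-case number is
\[
\sqrt\kappa\,\artanh(1/D)+\min\{N,\kappa^{1/3}\},
\]
up to a factor \(O(\log N)\) on either side. The archive size therefore enters
additively and, logarithms aside, stops mattering at \(N=\kappa^{1/3}\). The
upper bound uses conforming Riesz reconstructions shared by the whole archive
and needs no saturation, gap or diameter assumption. The cube-root lower bound
holds even when one checkpoint is the exact solution. For archives of size
polynomial in \(\kappa\) and \(2\le D\le\kappa^{1/6-\delta}\), the complexity
has the exact order \(\sqrt\kappa/D\), whereas bracketing the error of one
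checkpoint within the same factor requires \(\Omega(\sqrt{\kappa/D})\)
evaluations. Selecting from a whole archive can thus be polynomially cheaper
than estimating a single error.
\end{abstract}

\noindent\textbf{Keywords:} Checkpoint selection; Symmetric coercive problems;
Conforming Riesz reconstruction; Deflation; Matrix--vector complexity; Lower
bounds.

\section{Introduction}
\label{sec:introduction}

Training a neural PDE solver leaves an archive \((u_k)_{k\in\Klog}\) of \(N\)
approximations, one of which must be retained. If accuracy is measured in a
Hilbert norm \(\|\cdot\|_X\), the ideal choice attains
\[
E_\ast:=\min_{k\in\Klog}E_k,
\qquad
E_k:=\|u_k-u^\ast\|_X,
\]
where the solution \(u^\ast\) is unknown. We call a minimizer a logged oracle,
and we call \(s\in\Klog\) a \(D\)-near oracle if \(E_s\le DE_\ast\).

Bounja, Laayouni, Achchab and Sakat \cite{BLAS} studied this problem for a
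symmetric coercive form \(a\), with the energy norm as target. They showed that
conforming Riesz monitors recover the logged oracle under refinement. They also
argued that selection is a question of order, which can be settled before
individual errors are known accurately. Their closing example shows that a
score equivalent to the target error may nevertheless rank checkpoints wrongly.

This leaves a quantitative question. Suppose that
\[
\|v\|_X^2\le a(v,v)\le\kappa\|v\|_X^2 .
\]
Ranking by exact energy errors then guarantees only \(D=\sqrt\kappa\). How much
work is needed to obtain a prescribed factor \(D\), and is it less than the
work of solving the problem or estimating the errors?

We measure work by residual evaluations, that is, by applications of the
operator. Let \(Q(N,\kappa,D)\) be the least number that guarantees a
\(D\)-near oracle, and put
\begin{equation}
Q_0:=\sqrt\kappa\,\artanh(1/D)+\min\{N,\kappa^{1/3}\}.
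\label{eq:Q0}
\end{equation}
The main result, Proposition~\ref{prop:main}, implies that
\[
\frac{c\,Q_0}{\log N}\le Q(N,\kappa,D)\le C\,Q_0\log N
\qquad (N\ge2,\ \kappa\ge2,\ D>1)
\]
with absolute constants. The first term of \eqref{eq:Q0} is the cost of
comparing two checkpoints. It has order \(\sqrt\kappa/D\) for \(D\ge2\), and
order \(\sqrt\kappa\log(2/\varepsilon)\) for \(D=1+\varepsilon\le2\). Scoring
the checkpoints separately would multiply it by \(N\). The archive instead
contributes a separate term, capped at \(\kappa^{1/3}\).

In particular, \(O(\kappa^{1/3}\log N)\) evaluations give the factor
\(D=\kappa^{1/6}\) for every archive. If the solution is known to be one of
\(N\) given functions, the same number identifies it, and for deterministic
procedures the exponent \(1/3\) is optimal.

Two bodies of earlier work are relevant. The first concerns solving and error
estimation. Optimality of Krylov methods among deterministic black-box solvers
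is classical \cite{NY,Nem}, and lower bounds for randomized solvers are given in
\cite{DEM,Shamir}. Error bounds from Krylov moments go back to \cite{DEG}; see
\cite{GM}. For selection, Liang and Liu \cite{LL} rank a library of neural
operators using one shared correction in place of one solve per candidate. We
also select by distance to a shared field, but for large \(D\) we obtain it at
less than the cost of one black-box solve. Its construction combines deflation
\cite{Nic} with a Chebyshev polynomial familiar from operator equations and
multigrid smoothing \cite{Nem,Lottes}.

The second concerns cube-root rates, which arise when the removal of large
eigenvalues is balanced against polynomial acceleration
\cite{AL,BCW}. The closest results are for simplex-constrained matrix games,
where the deterministic matrix--vector complexity is \(\varepsilon^{-2/3}\) up
to logarithms \cite{KS,KOS}. Our exponent comes from the same balance. Those
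results concern additive accuracy over a convex set. Selection requires
accuracy relative to the unknown \(E_\ast\), on archives that may contain
arbitrarily many scales. Its lower bound must also hide the solution at one of
a few points known to the procedure. We treat the first difficulty by
elimination around a geometric median, and the second by constructing the
operator in response to the queries. We know of no earlier determination of the
matrix--vector complexity of selection.

Section~\ref{sec:setting} fixes the model. Sections~\ref{sec:riesz}
and~\ref{sec:selection} give the selection procedure, and
Section~\ref{sec:obstructions} gives the lower bounds. They are combined in
Section~\ref{sec:complexity}. Section~\ref{sec:discussion} describes the scope
of the results.

\section{Problem setting}
\label{sec:setting}

\subsection{Symmetric coercive problems with a prescribed target norm}

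Let \(V_0\) be a real Hilbert space with inner product \((\cdot,\cdot)\) and
norm \(\|\cdot\|=\|\cdot\|_X\). After subtracting a lifting of the essential
data, the solution and all admissible checkpoints lie in \(V_0\). After
dividing by the coercivity constant, the problem reads
\[
a(u^\ast,v)=\ell(v)\quad\forall v\in V_0,
\qquad
a(u,v)=(Au,v),\quad \ell(v)=(b,v),
\]
where \(b\in V_0\) and \(A\) is self-adjoint with spectrum in \([1,\kappa]\).
We assume \(\kappa\ge2\). The energy norm \(\|v\|_a:=a(v,v)^{1/2}\) satisfies
\(\|v\|\le\|v\|_a\), and the Ritz functional
\(J(u):=\frac12a(u,u)-\ell(u)\) satisfies the classical identity
\begin{equation}
J(u)-J(u^\ast)=\tfrac12\|u-u^\ast\|_a^2 .
\label{eq:ritz}
\end{equation}
We write
\[
\xi:=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}=2\artanh(\kappa^{-1/2}),
\qquad
\cosh\xi=\frac{\kappa+1}{\kappa-1},
\qquad
\frac2{\sqrt\kappa}\le\xi\le\frac3{\sqrt\kappa}.
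\]

For scalar diffusion with the unweighted \(H_0^1\) norm as target, \(\kappa\)
is the coefficient contrast. For the \(L^2\) norm on a quasi-uniform finite
element space, \(\kappa\) has order \(h^{-2}\). A least-squares loss equivalent
to the squared target error is another instance, with \(\kappa\) the ratio of
the equivalence constants.

\subsection{Residual evaluations and selection procedures}

A residual evaluation at \(u\in V_0\) returns
\[
r(u):=b-Au,
\]
the representative of the variational residual in the target inner product.
Once \(b=r(0)\) is known, one evaluation gives both \(Au\) and
\(J(u)=-\frac12(b+r(u),u)\).

A procedure is deterministic. It knows \(V_0\), \(\kappa\) and the archive, and
it learns about \(A\) and \(b\) only through residual evaluations at adaptively
chosen points. Operations on known vectors are not counted. We define
\(Q(N,\kappa,D)\) as the least \(q\) such that, for every \(V_0\) and every
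archive of at most \(N\) checkpoints, some procedure with at most \(q\)
evaluations returns a \(D\)-near oracle for all \(A\) and \(b\) as above.
Clearly \(Q\ge1\) when \(N\ge2\).

\section{Deflated Riesz reconstruction and localization of the solution}
\label{sec:riesz}

The following reconstruction gives information on all checkpoints at once,
without evaluating their residuals.

\begin{proposition}[Shared localization inequality]
\label{prop:localization}
Let \(m\) be a positive odd integer and \(\mu:=m/\sqrt\kappa\). Let
\(x\in V_0\), and let \(W\subset V_0\) be a subspace of dimension at most
\(m\). If \(b\) is known, then \(2m+1\) evaluations suffice to compute a field
\(\widehat u\), its value \(J(\widehat u)\), and a vector \(w\in W^\perp\) with
\(\|w\|\le1\), such that
\begin{equation}
\mu\,\|\widehat u-u^\ast\|_a\le(w,u^\ast-x).
\label{eq:localization}
\end{equation}
\end{proposition}

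\begin{proof}
Apply \(A\) to a basis of \(W\), and let \(P_W\) be the \(a\)-orthogonal
projection onto \(W\). Without further evaluations we can compute \(P_Wv\) and
\(AP_Wv\) for every known \(v\). The same holds for \(v=u^\ast\), because
\(a(u^\ast,\cdot)=(b,\cdot)\). The operator \(S:=A(I-P_W)\) satisfies
\[
(Sv,v')=a\bigl((I-P_W)v,(I-P_W)v'\bigr).
\]
Hence it is self-adjoint, its spectrum lies in \([0,\kappa]\), and its range
lies in \(W^\perp\). Put \(z:=u^\ast-x\). Since \(Sz=r(x)-AP_Wz\), the vectors
\(Sz,\dots,S^mz\) cost \(m\) evaluations.

Let \(\rho\) be the polynomial of degree \((m-1)/2\) defined by
\[
\rho(\kappa\sin^2t)=\frac{\sin mt}{m\sin t},
\]
and let \(\phi(\lambda):=\lambda\rho(\lambda)^2\). Then \(\rho(0)=1\),
\(\deg\phi=m\), and \(0\le\phi\le\mu^{-2}\) on \([0,\kappa]\). We can therefore
compute
\[
\widetilde u:=x+(I-\rho(S))z,
\qquad
\widehat u:=\widetilde u+P_W(u^\ast-\widetilde u),
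\qquad
g:=\phi(S)z\in W^\perp .
\]
Since \(u^\ast-\widehat u=(I-P_W)\rho(S)z\),
\[
\|\widehat u-u^\ast\|_a^2=(g,z),
\qquad
\|g\|^2=(\phi(S)^2z,z)\le\mu^{-2}(g,z).
\]
If \(g=0\), take \(w=0\). Otherwise \(w:=g/\|g\|\) satisfies
\((w,z)\ge\mu(g,z)^{1/2}\), which is \eqref{eq:localization}. One more
evaluation gives \(J(\widehat u)\).
\end{proof}

By the triangle inequality, \eqref{eq:localization} implies
\begin{equation}
\mu\,\|\widehat u-u^\ast\|_a\le E_k+(w,u_k-x)
\qquad\forall k\in\Klog.
\label{eq:checkpointwise}
\end{equation}
The last term is computable. A checkpoint for which it is small can be set
aside: if that checkpoint is an oracle, then \(\widehat u\) is already
accurate.

\section{Archive-level elimination and near-oracle guarantees}
\label{sec:selection}

\subsection{Scale-independent elimination}

Let \(\mathcal K\subset\Klog\) be a set of \(n\ge1\) active indices. Choose
\(x\) to minimize \(\sum_{k\in\mathcal K}\|u_k-x\|\) over the affine hull of
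the active checkpoints. The optimality condition for this geometric median
gives vectors \(\omega_k\) with
\begin{equation}
\|\omega_k\|\le1,
\qquad
u_k-x=\|u_k-x\|\,\omega_k,
\qquad
\sum_{k\in\mathcal K}\omega_k=0 .
\label{eq:median}
\end{equation}
Put \(\Sigma:=n^{-1}\sum_{k\in\mathcal K}\omega_k\otimes\omega_k\). Let \(W\)
be the range of \(\Sigma\) if its rank is at most \(m\), and the span of \(m\)
leading eigenvectors otherwise. Since \(\operatorname{tr}\Sigma\le1\),
\begin{equation}
\frac1n\sum_{k\in\mathcal K}(w,\omega_k)^2\le\frac1m
\qquad\text{whenever } w\in W^\perp,\ \|w\|\le1 .
\label{eq:variance}
\end{equation}
Apply Proposition~\ref{prop:localization} with this \(x\) and \(W\), and retain
\begin{equation}
\mathcal K^+:=
\Bigl\{k\in\mathcal K:\ (w,u_k-x)>\frac\mu2\|u_k-\widehat u\|\Bigr\}.
\label{eq:retained}
\end{equation}

\begin{lemma}[Reduction of the active set]
\label{lem:reduction}
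If \(n\le m\), then \(\mathcal K^+=\emptyset\). If \(m\ge6\kappa^{1/3}\), then
\(|\mathcal K^+|\le2n/3\).
\end{lemma}

\begin{proof}
If \(n\le m\), every \(u_k-x\) with \(k\in\mathcal K\) belongs to \(W\), so the
inner products in \eqref{eq:retained} vanish.

In general, each \(k\in\mathcal K^+\) satisfies at least one of
\[
(w,\omega_k)>\mu/4,
\qquad
\|u_k-\widehat u\|<\tfrac12\|u_k-x\|.
\]
By \eqref{eq:variance}, the first inequality holds for a fraction at most
\(16/(m\mu^2)=16\kappa/m^3<0.08\) of the active indices.

For the second, put \(h:=\widehat u-x\) and \(d_k:=\|u_k-x\|\). Squaring gives
\[
2d_k(\omega_k,h)>\tfrac34d_k^2+\|h\|^2\ge\sqrt3\,d_k\|h\|,
\]
so that \(h\ne0\) and \((\omega_k,h)>\frac{\sqrt3}2\|h\|\). If this occurs for
a fraction \(f\) of the active indices, then \eqref{eq:median} yields
\(\frac{\sqrt3}2f-(1-f)\le0\). Hence \(f<0.54\), and the two fractions add up
to less than \(2/3\).
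\end{proof}

Only the directions \(\omega_k\) enter this count. The rate of elimination is
therefore independent of the distances between checkpoints.

\begin{algorithm}[ht]
\caption{Shared reconstruction by archive elimination}
\label{alg:elimination}
\begin{algorithmic}[1]
\Require Archive \((u_k)_{k\in\Klog}\); odd integer
\(m\ge\min\{N,6\kappa^{1/3}\}\).
\State Evaluate \(b=r(0)\) and set \(\mathcal K\gets\Klog\).
\While{\(\mathcal K\ne\emptyset\)}
\State Form the median \(x\) and the space \(W\) of the active set.
\State Compute \(\widehat u\), \(J(\widehat u)\) and \(w\) by
Proposition~\ref{prop:localization}.
\State Replace \(\mathcal K\) by the set \(\mathcal K^+\) of
\eqref{eq:retained}.
\EndWhile
\State \Return the field \(\overline u\) of least Ritz value among the computed
fields \(\widehat u\).
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Accuracy of the shared field]
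\label{prop:shared}
Algorithm~\ref{alg:elimination} uses at most
\[
1+(2m+1)\bigl(2+\log_{3/2}\max\{1,N/m\}\bigr)
\]
evaluations, and
\[
\|\overline u-u^\ast\|_a\le\bigl(1+2\sqrt\kappa/m\bigr)E_\ast .
\]
\end{proposition}

\begin{proof}
If \(N\le m\), there is one step. Otherwise \(m\ge6\kappa^{1/3}\), and
Lemma~\ref{lem:reduction} bounds the number of steps by
\(2+\log_{3/2}(N/m)\).

Consider the step at which a logged oracle \(k\) leaves the active set. By
\eqref{eq:checkpointwise} and \eqref{eq:retained},
\[
\mu\|\widehat u-u^\ast\|_a
\le E_\ast+\frac\mu2\|u_k-\widehat u\|
\le E_\ast+\frac\mu2\bigl(E_\ast+\|\widehat u-u^\ast\|_a\bigr).
\]
Thus \(\|\widehat u-u^\ast\|_a\le(1+2/\mu)E_\ast\). By \eqref{eq:ritz}, the
energy error of \(\overline u\) is no larger.
\end{proof}

The algorithm cannot tell at which step the oracle was removed. This causes no
loss, because the resulting estimate is in the energy norm, where Ritz values
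give the exact order.

\subsection{From the shared field to a logged checkpoint}

\begin{lemma}[Return to the archive]
\label{lem:return}
Let \(D>1\) and \(m\ge8\sqrt\kappa/D\). Suppose that \(b\) is known and that a
known field satisfies
\[
\|\overline u-u^\ast\|_a\le\bigl(3+2\sqrt\kappa/m\bigr)E_\ast .
\]
Then \(O(\sqrt\kappa\,\artanh(1/D))\) further evaluations give a \(D\)-near
oracle. None is needed if \(D\ge14\).
\end{lemma}

\begin{proof}
If \(u_s\) is a checkpoint nearest to a field \(v\) in the target norm, then
\begin{equation}
E_s\le E_\ast+2\|v-u^\ast\|.
\label{eq:nearest}
\end{equation}
For \(D\ge14\), the choice \(v=\overline u\) gives
\(E_s\le(7+D/2)E_\ast\le DE_\ast\).

For \(D<14\), we have \(\|\overline u-u^\ast\|_a\le7E_\ast\). Starting from
\(\overline u\), \(j\) conjugate gradient steps cost \(j+1\) evaluations and
multiply the energy error by at most \(2e^{-j\xi}\). Then \eqref{eq:nearest}
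gives \(E_s\le(1+28e^{-j\xi})E_\ast\), so it suffices to take
\[
j=\Bigl\lceil\frac{\sqrt\kappa}2\log\frac{28}{D-1}\Bigr\rceil .
\]
The logarithm is at most \(\log14+2\artanh(1/D)\), and
\(\artanh(1/D)\ge1/14\).
\end{proof}

\subsection{Archives of polynomial size}

When the first term of \eqref{eq:Q0} dominates by a power of \(\kappa\), the
logarithmic number of steps can be confined to a cheap preliminary stage.

\begin{proposition}[Selection without a logarithmic factor]
\label{prop:polynomial}
Fix \(p,\delta>0\). If \(N\le\kappa^p\) and \(1<D\le\kappa^{1/6-\delta}\), then
\[
Q(N,\kappa,D)\le C_{p,\delta}\sqrt\kappa\,\artanh(1/D).
\]
\end{proposition}

\begin{proof}
First run Algorithm~\ref{alg:elimination} with the least odd parameter not
below \(6\kappa^{1/3}\). This gives a field \(x\) with
\(\|x-u^\ast\|_a\le2\kappa^{1/6}E_\ast\). The cost is
\(O_p(\kappa^{1/3}\log\kappa)\), which is \(O_{p,\delta}(\sqrt\kappa/D)\).

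Now let \(m\) be the least odd integer not below \(8\sqrt\kappa/D\), and put
\[
\mu:=m/\sqrt\kappa,
\qquad
\theta:=\kappa^{1/3}/m\le\kappa^{-\delta}/8 .
\]
A sweep starts with the full archive and keeps the center \(x\) fixed. Put
\(\omega_k:=(u_k-x)/\|u_k-x\|\), with \(\omega_k:=0\) if \(u_k=x\). At each
step, form \(W\) from the active directions as before, apply
Proposition~\ref{prop:localization}, and retain the indices with
\((w,\omega_k)>\theta\mu\).

Inequality \eqref{eq:variance} does not use the median property, so the
retained fraction is at most \(1/(m\theta^2\mu^2)=\theta\). The active set is
therefore empty after \(\lceil p/\delta\rceil\) steps. Let \(x'\) be the field
of least Ritz value computed in the sweep. Applying \eqref{eq:checkpointwise}
at the step that removes an oracle gives
\[
\|x'-u^\ast\|_a\le(\mu^{-1}+\theta)E_\ast+\theta\|x-u^\ast\|_a .
\]
Replace \(x\) by \(x'\) and repeat. After \(\lceil1/(6\delta)\rceil\) sweeps,
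the energy error is at most
\[
\frac{\mu^{-1}+\theta}{1-\theta}E_\ast+2E_\ast\le(3+2/\mu)E_\ast .
\]
The sweeps cost \(O_{p,\delta}(m)\) evaluations, and Lemma~\ref{lem:return}
completes the selection.
\end{proof}

\section{Obstructions to selection and error estimation}
\label{sec:obstructions}

The first two lower bounds adapt the resisting-oracle and moment arguments used
for linear solvers \cite{NY,Nem}. The bound involving the archive size requires
a different construction.

\subsection{Indistinguishable problems}

A round consists of finitely many evaluations whose points are announced
together. A procedure with \(q\) evaluations uses at most \(q\) rounds. We
regard \(\mathbb R^n\) as a subspace of \(\ell^2\).

\begin{lemma}[Resisting isometry]
\label{lem:resisting}
Let \(q\ge1\), let \(A_\pm\) be symmetric \(n\times n\) matrices with spectra
in \([1,\kappa]\), and let \(K_0\subset\dots\subset K_q\subset\mathbb R^n\) be
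subspaces such that
\[
b\in K_1,
\qquad
A_+=A_-\ \text{on }K_{q-1},
\qquad
A_+K_{t-1}\subset K_t\quad(1\le t\le q).
\]
For every procedure on \(\ell^2\) with at most \(q\) rounds, there is a linear
isometry \(\iota:\mathbb R^n\to\ell^2\), equal to the identity on \(K_0\), for
which the two problems
\[
\bigl(I+\iota(A_\pm-I)\iota^\ast\bigr)u=\iota b
\]
produce the same answers. Their solutions are \(\iota A_\pm^{-1}b\).
\end{lemma}

\begin{proof}
Suppose that \(\iota\) is fixed on \(K_{t-1}\) when the points of round \(t\)
are announced. Extend it to \(K_t\) by mapping \(K_t\ominus K_{t-1}\)
isometrically into the orthogonal complement of \(\iota K_{t-1}\) and of all
points announced so far. After the last round, extend it to \(\mathbb R^n\) in
the same way.

For a point \(v\) of round \(t\), the vector \(\iota^\ast v\) lies in
\(K_{t-1}\) and is unaffected by later extensions. The answer
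\(\iota b-v-\iota(A_\pm-I)\iota^\ast v\) therefore depends only on
\(\iota|_{K_t}\), and it is independent of the sign.
\end{proof}

We also use a standard interpolation fact. Let \(T\) be the Chebyshev
polynomial of degree \(2q\) for an interval, with extremal points
\(\lambda_0,\dots,\lambda_{2q}\). For real \(\zeta\) outside the interval,
Lagrange interpolation gives weights with
\begin{equation}
\sum_\nu\gamma_\nu\,\pi(\lambda_\nu)=\pi(\zeta)\quad(\deg\pi\le2q),
\qquad
\sum_\nu|\gamma_\nu|=|T(\zeta)|.
\label{eq:weights}
\end{equation}
The second identity holds because both \(\gamma_\nu\) and
\(T(\lambda_\nu)=\pm1\) alternate in sign.

\subsection{The two-checkpoint obstruction}

\begin{proposition}[Exact factor for a given number of rounds]
\label{prop:rounds}
For every \(N\ge2\), the best factor that can be guaranteed in \(q\ge1\) rounds
is \(\coth(q\xi)\). Consequently,
\[
Q(N,\kappa,D)\ge\frac{\artanh(1/D)}{\xi}\ge\frac{\sqrt\kappa}3\artanh(1/D).
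\]
\end{proposition}

\begin{proof}
Use \eqref{eq:weights} on \([1,\kappa]\) with \(\zeta=0\), and put
\(\Theta:=T(0)=\cosh(2q\xi)\). Define
\[
A:=\operatorname{diag}(\lambda_\nu),
\qquad
d_\nu:=|\gamma_\nu|^{1/2},
\qquad
y_\nu:=\operatorname{sign}(\gamma_\nu)|\gamma_\nu|^{1/2}.
\]
Then \(\|d\|^2=\|y\|^2=\Theta\), \((d,y)=1\), and \((d,A^jy)=0\) for
\(1\le j\le2q\). Let \(O\) equal \(I\) on \(\spn\{Ay,\dots,A^qy\}\) and \(-I\)
on its orthogonal complement, which contains \(d,Ad,\dots,A^qd\).
Lemma~\ref{lem:resisting} applies with
\[
A_+=A,\qquad A_-=OAO,\qquad b=Ay,
\]
\[
K_t=\spn\{A^jd:0\le j\le t\}+\spn\{A^jy:1\le j\le t\}.
\]
Take the archive \(\{d,-d\}\). For the solution \(\iota y\), the squared errors
are \(2(\Theta-1)\) and \(2(\Theta+1)\). For the solution \(\iota Oy\), they
are interchanged. The procedure returns the same index in both cases, so
\[
D^2\ge\frac{\Theta+1}{\Theta-1}=\coth^2(q\xi).
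\]

Conversely, consider any problem and archive. The polynomial
\(\psi:=1-T/\Theta\) vanishes at \(0\) and lies between \(1-1/\Theta\) and
\(1+1/\Theta\) on \([1,\kappa]\). With \(z_k:=u^\ast-u_k\), minimizing
\((\psi(A)z_k,z_k)\) therefore gives the factor \(\coth(q\xi)\). In \(q\)
rounds we obtain \(b\) and all \(A^jz_k\) with \(1\le j\le q\), and hence all
\((A^jz_k,z_k)\) with \(2\le j\le2q\). The term with \(j=1\) equals
\(2J(u_k)-2J(u^\ast)\), whose unknown part does not depend on \(k\).
\end{proof}

\subsection{The cost of one error bracket}

\begin{proposition}[Lower bound for error estimation]
\label{prop:bracket}
Let \(D\ge1\). Suppose that a procedure on \(\ell^2\) uses at most \(q\)
evaluations and, for every problem, returns numbers with
\[
\eta\le\|u_1-u^\ast\|\le\mathcal U\le D\eta
\]
for a single checkpoint \(u_1\). Then \(q\ge\frac15\sqrt{\kappa/D}\).
\end{proposition}

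\begin{proof}
By translation, take \(u_1=0\). Necessarily \(q\ge1\). Put
\(\Lambda:=\kappa/(16q^2)\). The claim is immediate if \(\Lambda\le1\).
Otherwise use \eqref{eq:weights} on \([\Lambda,\kappa]\) with \(\zeta=1\). Then
\[
\sum_\nu|\gamma_\nu|\le|T(0)|=\cosh\Bigl(4q\artanh\frac1{4q}\Bigr)<2 .
\]
Write \(\gamma_\nu^\pm:=\max\{\pm\gamma_\nu,0\}\) and
\[
A:=\operatorname{diag}(1,\lambda_0,\dots,\lambda_{2q}),
\qquad
b:=\Bigl(1,\bigl(\sqrt{\gamma_\nu^-}\bigr)_\nu\Bigr),
\qquad
b':=\Bigl(0,\bigl(\sqrt{\gamma_\nu^+}\bigr)_\nu\Bigr).
\]
By \eqref{eq:weights}, \((A^jb,b)=(A^jb',b')\) for \(0\le j\le2q\). Hence some
orthogonal matrix \(O\) maps \(A^jb'\) to \(A^jb\) for \(0\le j\le q\). Apply
Lemma~\ref{lem:resisting} with \(A_+=A\), \(A_-=OAO^\top\) and
\(K_t=\spn\{A^jb:0\le j<t\}\). The two errors are
\[
\|A_+^{-1}b\|\ge1,
\qquad
\|A_-^{-1}b\|=\|A^{-1}b'\|\le\sqrt2/\Lambda .
\]
One bracket contains both, so \(D\ge\Lambda/\sqrt2\ge\kappa/(25q^2)\).
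\end{proof}

\subsection{The archive-size obstruction}

We now take the coordinate vectors \(e_1,\dots,e_N\) of \(\mathbb R^N\) as
checkpoints, one of which will be the solution. The procedure knows these
vectors, so the solution cannot be hidden by a rotation. Instead we answer each
query while closing few coordinates, and keep every open coordinate available
as a solution. The difficulty is to do this without making the operator badly
conditioned. The determinant count below is of the kind used in online row
sampling \cite{CMP}.

\begin{lemma}[Coercive answers with small support]
\label{lem:adversary}
Let \(q\ge1\), \(N\ge2\) and \(\tau\ge2\). There is a rule that receives up to
\(q\) vectors of \(\mathbb R^N\) and answers each before seeing the next, with
the following property. At the end there are a symmetric matrix
\(0\preceq M\preceq I\) and a set \(\mathcal S\subset\{1,\dots,N\}\) such that:
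\begin{enumerate}[label=(\roman*),leftmargin=*]
\item each received vector \(v\) was answered by \(Mv\);
\item \(Me_j=0\) for \(j\notin\mathcal S\), and
\(|\mathcal S|\le q\log(4\tau N)/\log\tau\);
\item \(\|v\|^2\le30\,\tau qN\,v^\top Mv\) for all \(v\) in the span \(H\) of
the received vectors.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.}
Start with \(H=\{0\}\), \(\mathcal S=\emptyset\) and \(M=0\). Let \(\mathcal T\)
be the complement of \(\mathcal S\), and let \(\Pi_{\mathcal S}\) and
\(\Pi_{\mathcal T}\) be the coordinate projections. For the current state, put
\[
B:=\Pi_{\mathcal S}-M,
\qquad
G:=B+\epsilon\,\Pi_{\mathcal T},
\qquad
\epsilon:=\frac1{2\tau N}.
\]
We maintain that \(M\succeq0\) is supported on \(\mathcal S\times\mathcal S\)
and that \(I-M=B+\Pi_{\mathcal T}\) is positive definite. In particular,
\(B\succeq0\) and
\begin{equation}
\epsilon(I-M)\preceq G\preceq I-M .
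\label{eq:forms}
\end{equation}
A vector already in \(H\) is answered by its product with the current \(M\).
For the \(t\)-th vector \(v\) outside the current span, perform the following
operations and then answer by \(Mv\).
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Enlarge \(H=H_{t-1}\) to \(H_t:=H_{t-1}+\mathbb Rv\).
\item While some \(j\in\mathcal T\) and \(z\in H_t\) satisfy
\(z_j^2>\tau z^\top Gz\), move \(j\) to \(\mathcal S\). Denote the resulting
sets by \(\mathcal S_t\) and \(\mathcal T_t\).
\item Choose \(p_t\in H_t\) with \(Bp_t\perp H_{t-1}\) and
\(p_t^\top Bp_t=1\). Put \(y_t:=Bp_t\), and add \(\frac12y_ty_t^\top\) to
\(M\).
\end{enumerate}
After (b), summing \(z_j^2\le\tau z^\top Gz\) over \(j\in\mathcal T_t\) and
using \(\tau N\epsilon=\frac12\) gives
\begin{equation}
\|\Pi_{\mathcal T_t}z\|^2\le2\tau N\,z^\top Bz
\qquad\forall z\in H_t .
\label{eq:open}
\end{equation}
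Since \(B+\Pi_{\mathcal T}\) is positive definite, \(B\) is positive definite
on \(H_t\), and \(p_t\) exists. The vector \(y_t\) is supported on
\(\mathcal S_t\), and \(y_ty_t^\top\preceq B\) by Cauchy--Schwarz. Thus (c)
replaces \(B\) by a matrix at least \(B/2\), which preserves the invariants.
Since \(y_t\perp H_{t-1}\), earlier answers remain valid. This proves (i).

\emph{Number of closed coordinates.}
Let \(\Psi\) be the Gram determinant of a basis of \(H\) in the form \(I-M\),
divided by its Gram determinant in the form \(G\). Initially \(\Psi=1\), and
always \(\Psi\ge1\) by \eqref{eq:forms}.

Operation (a) multiplies each determinant by the squared distance from \(v\) to
\(H_{t-1}\) in the corresponding form. By \eqref{eq:forms}, it multiplies
\(\Psi\) by at most \(1/\epsilon\).

Each move in (b) leaves \(I-M\) unchanged and adds \((1-\epsilon)e_je_j^\top\)
to \(G\). It multiplies the denominator by
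\[
1+(1-\epsilon)\max_{0\ne z\in H_t}\frac{z_j^2}{z^\top Gz}
>1+(1-\epsilon)\tau\ge\tau .
\]
Operation (c) does not increase the numerator. It subtracts from \(G\) a
rank-one matrix bounded by \(G/2\), so the denominator at most halves.
Therefore \(\tau^{|\mathcal S|}\le(2/\epsilon)^q\), which proves (ii).

\emph{Coercivity on the queried space.}
Let \(P\), \(Y\) and \(Z\) have the columns \(p_t\), \(y_t\) and
\(\Pi_{\mathcal T_t}p_t\), respectively. The columns of \(P\) form a basis of
\(H\), and \(M=\frac12YY^\top\). By \eqref{eq:open}, \(\|Z\|^2\le2\tau qN\).

The matrix \(U:=Y^\top P\) is upper triangular with unit diagonal. The matrix
\(L:=Y^\top Z\) is strictly lower triangular, because \(y_s\) is supported on
\(\mathcal S_t\) for \(s\le t\). The definition of \(y_t\) reads
\(y_t=\Pi_{\mathcal S_t}p_t-\frac12\sum_{s<t}U_{st}y_s\), that is,
\begin{equation}
P-Z=\tfrac12Y(I+U).
\label{eq:PZ}
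\end{equation}
Multiplying by \(Y^\top\) gives \((I-\frac12Y^\top Y)(I+U)=I+L\). Hence
\[
(I+U)^\top\bigl(I-\tfrac12Y^\top Y\bigr)(I+U)=(I+U)^\top(I+L).
\]
The left side is symmetric, and the right side is lower triangular with all
diagonal entries equal to \(2\). Both sides therefore equal \(2I\).

Let \(v=Pc\in H\). The last identity and \eqref{eq:PZ} give
\[
\|(I+U)c\|^2=2R^2,
\qquad
R^2:=\|c\|^2+\|(P-Z)c\|^2 .
\]
Thus \(\sqrt2R\le R+\|Uc\|\), and so \(R\le(1+\sqrt2)\|Uc\|\). Since
\(\|Uc\|^2=2v^\top Mv\) and \(v=Zc+(P-Z)c\),
\[
\|v\|^2\le(\|Z\|^2+1)R^2
\le2(1+\sqrt2)^2(2\tau qN+1)\,v^\top Mv
\le30\,\tau qN\,v^\top Mv .
\]
This proves (iii).
\end{proof}

\begin{proposition}[Hiding an exact checkpoint]
\label{prop:hiding}
Let \(q\ge1\) and \(\tau\ge2\), and suppose that
\[
q\,\frac{\log(4\tau N)}{\log\tau}\le N-2,
\qquad
1440\,\tau qN^2\le\kappa .
\]
For every procedure with at most \(q\) evaluations on the archive
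\(\{e_1,\dots,e_N\}\subset\mathbb R^N\), there is a problem whose solution is a
checkpoint other than the selected one. Hence \(Q(N,\kappa,D)>q\) for every
finite \(D\).
\end{proposition}

\begin{proof}
Put \(\Gamma:=30\tau qN\), \(\sigma:=16N\Gamma\) and
\(\one:=(1,\dots,1)^\top\). Answer an evaluation at \(v\) by
\[
\sigma\bigl(N^{-1}\one-N^{-1}\one\one^\top v-Mv\bigr),
\]
where \(Mv\) is supplied by Lemma~\ref{lem:adversary}. At the end, at least two
indices lie outside \(\mathcal S\). Choose such an index \(s\) different from
the selected one. Let \(H':=H+\mathbb Re_s\), let \(\Pi\) be the orthogonal
projection onto \((H')^\perp\), and define
\[
A_0:=N^{-1}\one\one^\top+M,
\qquad
A:=\sigma(A_0+\Pi),
\qquad
b:=\sigma N^{-1}\one .
\]
Every answer equals \(b-Av\), and \(Ae_s=b\). Moreover \(A_0\preceq2I\), so
\(A\preceq3\sigma I\preceq\kappa I\). It remains to show that \(A\succeq I\).

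Let \(z=v+\gamma e_s\) with \(v\in H\). Then
\[
z^\top A_0z=N^{-1}(\one^\top z)^2+v^\top Mv,
\qquad
|\gamma|\le|\one^\top z|+\sqrt N\|v\|.
\]
Thus \(\|z\|\le|\one^\top z|+2\sqrt N\|v\|\). Lemma~\ref{lem:adversary}(iii)
and Cauchy--Schwarz give
\[
\|z\|^2\le(N+4N\Gamma)\,z^\top A_0z\le5N\Gamma\,z^\top A_0z .
\]
Now write an arbitrary vector as \(u=z+\Pi u\) with \(z\in H'\). Since
\(A_0\preceq2I\),
\[
z^\top A_0z
\le\bigl((u^\top A_0u)^{1/2}+\sqrt2\,\|\Pi u\|\bigr)^2
\le3\,u^\top(A_0+\Pi)u .
\]
Therefore \(\|u\|^2\le(15N\Gamma+1)\,u^\top(A_0+\Pi)u\le u^\top Au\). For this
problem \(E_\ast=0\), while the selected checkpoint has error \(\sqrt2\).
\end{proof}

\begin{remark}[Exact energy errors do not remove the obstructions]
\label{rem:energy}
In Propositions~\ref{prop:rounds} and~\ref{prop:hiding}, the value
\(J(u^\ast)=-\frac12(b,u^\ast)\) is fixed before the first evaluation. It
equals \(-\frac12(Ay,y)\) in the first construction and \(-\sigma/(2N)\) in the
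second. By \eqref{eq:ritz}, both lower bounds remain valid if each evaluation
also returns the exact energy error at the queried point, which is the value of
a fully resolved Riesz monitor.
\end{remark}

\section{Residual complexity of near-oracle selection}
\label{sec:complexity}

\begin{proposition}[Complexity of selection]
\label{prop:main}
There are absolute constants \(c,C>0\) such that, for all \(N\ge2\),
\(\kappa\ge2\) and \(D>1\),
\[
c\left(\sqrt\kappa\,\artanh(1/D)+\frac{\min\{N,\kappa^{1/3}\}}{\log N}\right)
\le Q(N,\kappa,D)\le
C\,Q_0\log\Bigl(2+\frac N{Q_0}\Bigr),
\]
where \(Q_0\) is given by \eqref{eq:Q0}. Moreover, \(Q\asymp Q_0\) in each of
the following cases:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \(N\le\kappa^{1/4}\), with absolute constants;
\item \(N\le\kappa^p\) and \(D\le\kappa^{1/6-\delta}\), with constants
depending only on \(p,\delta>0\).
\end{enumerate}
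\end{proposition}

\begin{proof}
For the upper bound, let \(m\) be the least odd integer not below either
\(8\sqrt\kappa/D\) or \(\min\{N,6\kappa^{1/3}\}\). Then \(m\le8Q_0\). Apply
Proposition~\ref{prop:shared} and Lemma~\ref{lem:return}, and note that
\(t\mapsto t\log(2+N/t)\) is increasing.

Proposition~\ref{prop:rounds} gives the first term of the lower bound. For the
second, we may assume that \(\min\{N,\kappa^{1/3}\}\) exceeds a large absolute
constant, since \(Q\ge1\). Apply Proposition~\ref{prop:hiding} with \(N_0\)
checkpoints, where
\[
N_0:=\bigl\lfloor\tfrac1{15}\min\{N,\kappa^{1/3}\}\bigr\rfloor,
\qquad
\tau:=2,
\qquad
q:=\Bigl\lfloor\frac{N_0-2}{\log_2(8N_0)}\Bigr\rfloor .
\]
Its hypotheses hold because \(2880N_0^3\le\kappa\).

In case (i), the logarithm in the upper bound is bounded. For large \(N\),
apply Proposition~\ref{prop:hiding} with \(N_0:=\lfloor N/8\rfloor\),
\(\tau:=4N_0\) and \(q:=\lfloor(N_0-2)/2\rfloor\). This is allowed because
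\(2880N_0^4\le\kappa\), and it gives \(Q\ge cN\). For bounded \(N\), use
\(Q\ge1\).

In case (ii), \(\kappa^{1/3}\le\sqrt\kappa/D\), so the first term of
\eqref{eq:Q0} dominates. Propositions~\ref{prop:polynomial}
and~\ref{prop:rounds} then give the claim.
\end{proof}

\begin{corollary}[Separation of selection from estimation]
\label{cor:separation}
Fix \(p,\delta>0\), and let \(2\le N\le\kappa^p\) and
\(2\le D\le\kappa^{1/6-\delta}\). Selecting a \(D\)-near oracle among \(N\)
checkpoints has complexity \(\Theta_{p,\delta}(\sqrt\kappa/D)\). Bracketing the
error of one checkpoint within the factor \(D\) requires at least
\(c_{p,\delta}\sqrt D\) times as many evaluations.
\end{corollary}

\begin{proof}
For \(D\ge2\), \(\artanh(1/D)\asymp1/D\). Combine
Propositions~\ref{prop:main}(ii) and~\ref{prop:bracket}.
\end{proof}

\section{Discussion and outlook}
\label{sec:discussion}

The distinction between ordering and error estimation drawn in \cite{BLAS}
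corresponds to a difference in complexity, but only when some loss of accuracy
is accepted. For fixed \(D\), two checkpoints already require order
\(\sqrt\kappa\) evaluations, as many as a black-box solve to fixed relative
accuracy. As \(D\) grows, the cost of selection falls like \(1/D\), whereas the
cost of a bracket falls no faster than \(1/\sqrt D\). For archives with at
least \(\kappa^{1/3}\) checkpoints, this decrease ends near \(D=\kappa^{1/6}\).
Beyond that value, a weaker guarantee saves only logarithmic factors.

The auxiliary space has a different role here than in a checkpointwise monitor.
It need not resolve any error \(u_k-u^\ast\). It only removes the directions
shared by many checkpoints, so that the vector \(w\) is nearly orthogonal to
most of the directions \(\omega_k\). This is why no saturation assumption is
needed.

The results concern exact arithmetic and count only operator applications. The
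inner products, medians and eigenvectors formed from the archive are additional
work, and no numerical performance is claimed. The lower bounds range over all
symmetric coercive forms with the given condition number. They do not exclude
faster methods that exploit the structure of a particular equation, such as
multigrid.

Two questions remain open. The logarithmic gap in Proposition~\ref{prop:main}
is not closed in general. The lower bounds are also proved only for
deterministic procedures, and Proposition~\ref{prop:hiding} depends on this
restriction: for a Gaussian vector \(v\in\mathbb R^N\), the test
\((Av,u_k)=(v,b)\) identifies an exact checkpoint almost surely. The randomized
complexity for \(E_\ast>0\) is not determined here.

\begin{thebibliography}{99}

\bibitem{BLAS}
K.~Bounja, L.~Laayouni, B.~Achchab and A.~Sakat.
Reference-free logged energy-oracle recovery for neural approximations of
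symmetric coercive variational problems: conforming Riesz reconstruction and
archive-level selection. arXiv:2608.16473, 2026.

\bibitem{NY}
A.~S. Nemirovsky and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nem}
A.~S. Nemirovsky.
Information-based complexity of linear operator equations.
\emph{J. Complexity} 8 (1992), 153--175.

\bibitem{DEM}
M.~Derezi\'nski, E.~N. Epperly and R.~A. Meyer.
The matrix-vector complexity of \(Ax=b\). arXiv:2602.04842, 2026.

\bibitem{Shamir}
O.~Shamir.
A simple complexity lower bound for solving \(Ax=b\). arXiv:2609.10874, 2026.

\bibitem{DEG}
G.~Dahlquist, S.~C. Eisenstat and G.~H. Golub.
Bounds for the error of linear systems of equations using the theory of
moments. \emph{J. Math. Anal. Appl.} 37 (1972), 151--166.

\bibitem{GM}
G.~H. Golub and G.~Meurant.
\emph{Matrices, Moments and Quadrature with Applications}.
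Princeton University Press, 2010.

\bibitem{LL}
H.~Liang and F.~Liu.
Shared physics responses recover hidden rankings in neural operator libraries.
arXiv:2608.20441, 2026.

\bibitem{Nic}
R.~A. Nicolaides.
Deflation of conjugate gradients with applications to boundary value problems.
\emph{SIAM J. Numer. Anal.} 24 (1987), 355--365.

\bibitem{Lottes}
J.~Lottes.
Optimal polynomial smoothers for multigrid V-cycles.
\emph{Numer. Linear Algebra Appl.} 30 (2023), e2518.

\bibitem{AL}
O.~Axelsson and G.~Lindskog.
On the rate of convergence of the preconditioned conjugate gradient method.
\emph{Numer. Math.} 48 (1986), 499--523.

\bibitem{BCW}
A.~Bakshi, K.~L. Clarkson and D.~P. Woodruff.
Low-rank approximation with \(1/\epsilon^{1/3}\) matrix-vector products.
In \emph{Proc. STOC}, 2022.

\bibitem{KS}
G.~Kornowski and O.~Shamir.
The oracle complexity of simplex-based matrix games: linear separability and
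Nash equilibria. In \emph{Proc. COLT}, 2025.

\bibitem{KOS}
I.~Karmarkar, L.~O'Carroll and A.~Sidford.
Solving matrix games with near-optimal matvec complexity. Preprint, 2026.

\bibitem{CMP}
M.~B. Cohen, C.~Musco and J.~Pachocki.
Online row sampling. In \emph{Proc. APPROX/RANDOM}, 2016.

\end{thebibliography}

\end{document}
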